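# On the computational power of a cutting plane heuristic for the stable roommates problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teo and Sethuraman gave a cutting plane heuristic that approximates the egalitarian stable roommates problem within a factor of two. We ask whether its performance on a given instance can be predicted. We study the heuristic as published: all cuts are kept, and odd directed cycles of the rounded solution are cut first. For every $\varepsilon>0$, it is EXPTIME-hard to distinguish the instances on which it returns an optimal matching from those on which it loses a factor of at least $2-\varepsilon$. Its worst case number of rounds on $2n$ persons is $2^{\Theta(n)}$. Both results use only ranks as costs, and hold however the choices left open by the heuristic are made. In contrast, an arbitrarily small damping of the iterates keeps the factor of two and reduces the number of rounds to at most $4n^2$.

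*Keywords:* Stable matching; Cutting-plane heuristic; Linear programming; Approximation algorithm; Computational complexity

## 1. Introduction

In the stable roommates problem, each of $2n$ persons ranks all the others in strict order. We seek a perfect matching in which no two persons prefer each other to their partners. The problem goes back to Gale and Shapley [12], and Irving [14] showed how to decide in polynomial time whether an instance is solvable. The *egalitarian cost* of a matching is the sum, over all persons, of the rank of the assigned partner. Feder [11] proved that minimizing it over the stable matchings is NP-hard. Gusfield and Pitt [13] gave a 2-approximation algorithm.

Teo and Sethuraman [18] proposed a cutting plane heuristic with the same guarantee. It solves the linear relaxation of Abeledo and Rothblum [2] and points each person to a median partner under the fractional solution. It then adds odd cyclic preference inequalities [17] until these pointers can be turned into a stable matching. In their experiments with uniformly random costs, the result was almost always optimal. They noted that they had no bound on the number of cuts, whereas Abeledo and Blum [1] settle feasibility with polynomially many linear programs. We know of no later bound.

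In this paper we determine the worst case number of rounds, and we ask a further question. Can one tell whether the heuristic will do well on an instance without running it? One might expect this to be no harder than finding the optimum. It turns out to be complete for exponential time.

The closest earlier work concerns the simplex method. Disser and Skutella [9] showed that it can solve any problem in NP in the course of a run. Adler, Papadimitriou and Rubinstein [3] designed a pivot rule whose path is PSPACE-complete to predict. Fearnley and Savani [10] proved the same for Dantzig's rule, and also for the solution it returns. We follow them in simulating circuits driven by a counter. However, these pivot rules remember only a basis, so their behaviour can be computed in polynomial space. The heuristic remembers its cuts, and we use them as a memory of exponential size.

Exponential lower bounds are also known for the length of cutting plane proofs (cf. Ref. [8]). They do not apply here, since $O(n^2)$ well chosen odd cyclic preference inequalities always give the same bound as the whole class. On the positive side, Chandrasekaran, Végh and Vempala [5] obtained a polynomial cutting plane method for perfect matching by carefully choosing which cuts to add and retain.

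Our results are as follows.

- The worst case number of rounds of the published heuristic is $2^{\Theta(n)}$. The lower bound holds for the egalitarian cost, so it does not depend on large numbers in the input (Theorem 3).
- For this heuristic and the egalitarian cost, it is EXPTIME-hard to tell whether the output is optimal or costs at least $2-\varepsilon$ times the optimum (Theorem 8). In particular, the guarantee of two is tight.
- If each new solution is moved slightly towards the previous one when necessary, then $4n^2$ rounds suffice and the guarantee is preserved (Theorem 10).

## 2. Formulation of the problem

We write $l<_i j$ if $i$ prefers $j$ to $l$. There is a variable $x_{ij}=x_{ji}\ge 0$ for each pair of persons, and we put

$$L_i(j)=\sum_{l\le_i j}x_{il}.$$

The polytope $(P_{\rm FSM})$ is defined by

$$\sum_j x_{ij}=1\quad\text{for all } i, \tag{1}$$

$$L_i(j)+L_j(i)-x_{ij}\le 1\quad\text{for all } i\ne j. \tag{2}$$

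Its integral points are the stable matchings. The objective is to minimize $\sum_i\sum_j c(i,j)x_{ij}$. In the egalitarian case, $c(i,j)$ is the rank of $j$ on the list of $i$.

Let $i_1,\dots,i_s$ be a closed walk of odd length with $i_{k-1}<_{i_k}i_{k+1}$ for all $k$ modulo $s$. Every stable matching satisfies the *odd cyclic preference inequality* [17]

$$\sum_{k=1}^{s}L_{i_k}(i_{k-1})\le\frac{s-1}{2}. \tag{3}$$

For $x\in(P_{\rm FSM})$, let $\mu(i)$ be the least preferred $j$ with $L_i(j)\ge 1/2$. This is *match*$[i]$ in [18]. Abeledo and Rothblum [2] proved that (2) is tight whenever $x_{ij}>0$. Hence $\mu(j)=i$ implies $L_i(j)-x_{ij}\le 1/2<L_i(j)$. So $\mu$ is a permutation, and $\mu^{-1}(i)$ is the least preferred $j$ with $L_i(j)>1/2$. Consequently,

$$H(x):=\{(i,j):L_i(j)=1/2\}=\{(i,j):\mu(i)\le_i j<_i\mu^{-1}(i)\}. \tag{4}$$

Let $G$ be the directed graph with arcs $(i,\mu(i))$. A pair $\{i,j\}$ is *obstructing* if $\mu(i)<_i j<_i\mu^{-1}(i)$ and $\mu(j)<_j i<_j\mu^{-1}(j)$. Let $G'$ be the undirected graph formed by the arcs of $G$ and the obstructing pairs. Starting from the LP over $(P_{\rm FSM})$, the heuristic of [18, Section 3] proceeds as follows.

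*Step 1.* Find an optimal solution $x$ of the current LP. If the LP is infeasible, report that there is no stable matching.

*Step 2.* If $G$ has odd directed cycles, add the cut

$$\sum_{i\in C}L_i(\mu(i))\le\frac{|C|-1}{2} \tag{5}$$

for at least one such cycle $C$, and go to Step 1. This is (3) for $C$ traversed backwards.

*Step 3.* Otherwise, if $G'$ is not bipartite, add at least one inequality (3) whose walk lies in $G'$, and go to Step 1.

*Step 4.* Otherwise, take a bipartition of $G'$ and match each person $i$ on one side to $\mu(i)$.

A *round* starts at each execution of Step 1. A *run* is any execution of the procedure, with arbitrary choices of optimal solutions, cuts and bipartition. Costs are *U-shaped* if they first weakly decrease and then weakly increase along each list. Ranks are an example. The following is proved in [18, Section 3.4], by an argument that does not use the optimality of $x$.

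**Lemma 1.** *Let $x\in(P_{\rm FSM})$, and suppose $G'$ is bipartite. Then Step 4 gives a stable matching $M$. For nonnegative U-shaped costs, $c(i,M(i))\le 2\sum_j c(i,j)x_{ij}$ for every $i$.*

We also need two facts about the cuts.

**Lemma 2.** *If the walk of an inequality (3) lies in $G'$, then all its terms equal $1/2$ at $x$. If $G'$ is not bipartite, such an inequality can be found in polynomial time.*

**Proof.** Every neighbour of $i$ in $G'$ lies weakly between $\mu(i)$ and $\mu^{-1}(i)$ on the list of $i$. So the first claim follows from (4).

For the second, we may assume that all cycles of $G$ are even. Take an odd cycle of $G'$. It avoids the persons with $\mu(i)=\mu^{-1}(i)$, who have degree one. Replace each step from $i$ to $\mu(i)$ by the path that goes the other way round the same cycle of $G$. Between any two consecutive obstructing pairs, insert one backward lap of a cycle of $G$. The resulting walk is odd, and each person on it prefers the next person to the previous one. □

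## 3. The number of rounds

**Theorem 3.** *There are constants $1<C_1<C_2$ such that the following hold for all large $n$. Every run on $2n$ persons, with any costs, has at most $C_2^n$ rounds. There is a solvable instance with $2n$ persons on which every run with the egalitarian cost has at least $C_1^n$ rounds.*

We first give a class of instances on which the heuristic cuts along the faces of an embedded graph. We then show how to prescribe the cuts that it finds. The same construction is used in Section 4.

### 3.1. Instances from maps

A *map* is a loopless multigraph, possibly disconnected, with a cyclic order of the edges at each vertex. Each edge gives two opposite *darts* $d$ and $\bar d$. If $d$ enters $b$, let $\phi(d)$ be the dart that leaves $b$ along the next edge in the cyclic order. The cycles of $\phi$ are closed walks, called *faces*. A sum over the vertices of a face counts each visit. Induced submaps inherit the cyclic orders.

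A map is *proper* if all degrees are at least two and no face has length two. In that case $d,\phi^{-1}(d),\bar d,\phi(d)$ are distinct.

Let $\Gamma=(V,E)$ be a proper map with nonnegative integer vertex weights $w_a$. Divide $w_a$ as evenly as possible into integers $m_d\ge0$, one for each dart $d$ leaving $a$. Let $m$ be the least even number with $m\ge\max_d m_d$.

The instance $I(\Gamma)$ has one person for each dart. It also has $m$ dummies, who form pairs that rank each other first. The list of $d$ begins

$$\phi^{-1}(d),\quad m_d\text{ dummies},\quad \bar d,\quad \phi(d).$$

All lists are completed arbitrarily. Encodings of vertex cover by roommates instances are due to Feder [11] and, with lists of length three, to Cseh, Irving and Manlove [6]. What we need from this encoding is part (c) below.

**Lemma 4.** *(a) The polytope $(P_{\rm FSM})$ of $I(\Gamma)$ is affinely isomorphic to*

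$$\{u\in\mathbb R^V:\ u_a\le1\ (a\in V),\quad u_a+u_b\ge0\ (ab\in E)\}.$$

*The stable matchings correspond to its points in $\{-1,1\}^V$, so $I(\Gamma)$ is solvable. The egalitarian cost is*

$$m+4|E|+\sum_a w_a\frac{1+u_a}{2}. \tag{6}$$

*(b) At a point $u$ with no zero coordinate, the heuristic stops and returns the matching that corresponds to the sign vector of $u$.*

*(c) Let $Z=\{a:u_a=0\}$. The odd cycles of $G$ correspond to the odd faces $F$ of $\Gamma[Z]$, and the cut (5) is $\sum_{a\in F}u_a\ge1$.*

**Proof.** (a) If $j$ ranks $i$ first, then (2) says that $i$ has no mass on persons below $j$. Hence the dummy pairs have value one. Since $\phi(d)$ ranks $d$ first, the person $d$ has mass only on $\phi^{-1}(d)$, $\bar d$ and $\phi(d)$.

Put $\tau(d)=x_{d,\phi(d)}$. By (1), inequality (2) for $\{d,\bar d\}$ becomes $\tau(\bar d)\le\tau(\phi^{-1}(d))$. If $d$ leaves $a$, these two darts enter $a$ along consecutive edges. Going round $a$, we see that $\tau$ has the same value $t_a$ on all darts entering $a$. So for $d$ from $a$ to $b$,

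$$x_{d,\phi^{-1}(d)}=t_a,\qquad x_{d,\bar d}=1-t_a-t_b,\qquad x_{d,\phi(d)}=t_b.$$

Conversely, let $t\ge0$ satisfy $t_a+t_b\le1$ on all edges. These formulas satisfy (1), and they make (2) tight for the displayed pairs and the dummy pairs. In any other pair, one member ranks the other below all of his own mass, so (2) holds.

Now put $u_a=1-2t_a$. The cost of person $d$ is $2+m_d(1-t_a)+t_b-t_a$. Summing over all persons gives (6).

(b) For $d$ from $a$ to $b$, the function $L_d$ takes only the values $0$, $1$ and

$$L_d(\phi(d))=\frac{1-u_b}{2},\qquad L_d(\bar d)=\frac{1+u_a}{2}. \tag{7}$$

Thus $\mu$ depends only on the signs of $u$. If no coordinate is zero, then $\mu=\mu^{-1}$ by (4), and $G'$ is a perfect matching. Step 4 returns this matching, which is the one given by the feasible point $\operatorname{sign}(u)$.

(c) By (4) and (7), the dummies and the darts with no end in $Z$ lie on 2-cycles of $G$. If $d$ enters a vertex of $Z$, then $\mu(d)=\phi(d)$. If $d$ goes from $a\in Z$ to $b\notin Z$, then $u_b>0$, so $\mu(d)=\bar d$. The cycle of $G$ then continues along the next edge at $a$. The two terms that this excursion contributes to (5) sum identically to one, by (7).

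After the excursions are deleted, the cycles of $G$ that meet $Z$ either vanish or become the faces of $\Gamma[Z]$. Their parities do not change. For an odd face $F$, inequality (5) reduces to $\sum_{a\in F}(1-u_a)/2\le(|F|-1)/2$, as claimed. □

### 3.2. Sharing variables between faces

We want to use one variable at several vertices without disturbing the faces. Let $\Delta$ be a map with no isolated vertices, in which each vertex $a$ has a label $\ell(a)$. Each label $e$ has a positive integer weight $w_e$. We assume that some label is repeated, and that the vertices whose labels are not repeated induce a bipartite graph.

The *face process* on $\Delta$ starts from the LP

$$\min\Big\{\sum_e w_e\xi_e:\ \xi_e\le1\text{ for all }e,\quad \xi_{\ell(a)}+\xi_{\ell(b)}\ge0\text{ for all edges }ab\Big\}.$$

In each round it takes an optimal solution and forms the *zero submap*, induced by the vertices whose labels have value zero. It adds $\sum_{a\in F}\xi_{\ell(a)}\ge1$ for at least one odd face $F$ of this submap. It ends when there is no odd face.

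We build a weighted map $\Gamma$ from $\Delta$. For each label $e$, list the vertices that carry it, and let $a_e$ be the first. Join each two consecutive vertices $a,a'$ of the list by a *link*, consisting of two new common neighbours $b,b'$. At both $a$ and $a'$, insert the edges to $b$ and $b'$ consecutively and in this order, without separating any pair inserted earlier.

The *slack* of the link is $u_a+u_b+u_{a'}+u_{b'}$, which is nonnegative at feasible points. Let $\delta(u)$ be the total slack of all links, and let $W$ be the total weight of the repeated labels. The vertex weights of $\Gamma$ are the coefficients of

$$\sum_e w_eu_{a_e}+4W\delta(u). \tag{8}$$

A feasible point is *consistent* if $\delta(u)=0$. This means that all vertices labelled $e$ have a common value $\xi_e$, and the new vertices of their links have value $-\xi_e$.

**Lemma 5.** *Suppose $\Gamma$ is proper. Every egalitarian run on $I(\Gamma)$ has consistent solutions and follows the face process on $\Delta$, up to and including the first round with no odd face. Every optimal stable matching is consistent.*

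**Proof.** At a consistent point, each link is either wholly present in $\Gamma[Z]$ or wholly absent. A face that enters a link at $a$ makes the detour $a,b,a',b',a$ and then continues as before. The same happens at $a'$, and these two detours use all the darts of the link. Each detour has even length and adds the slack of the link to the sum over the face.

By Lemma 4(c), the cuts available in Step 2 therefore correspond to the odd faces $F$ of the zero submap of $\Delta$. They have the form

$$\sum_{a\in F}u_a+(\text{a sum of link slacks, each used at most twice})\ge1. \tag{9}$$

On consistent points, these are the cuts of the face process. By (6) and induction, it remains to show that every minimizer of (8) subject to cuts of the form (9) is consistent.

Let $u$ be feasible with $\delta=\delta(u)>0$. In a link, both $u_a+u_b$ and $u_{a'}+u_b$ lie between zero and the slack. Hence the values of two vertices with the same label differ by at most $\delta$. Put $\xi_e=\min\{1,u_{a_e}+3\delta\}$ for repeated labels, and $\xi_e=u_{a_e}$ for the others. Then $\xi_{\ell(a)}\ge u_a$ for all vertices $a$ of $\Delta$, so the edge constraints hold. For repeated labels we also have $\xi_{\ell(a)}\ge\min\{1,u_a+2\delta\}$.

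Consider a cut (9). If $F$ visits a label with $\xi_e=1$, pair off the remaining visits along edges of $F$. This shows that $\xi$ satisfies the cut. Otherwise, the sum over $F$ has increased by at least $2\delta$, because an odd closed walk must visit a repeated label. This makes up for the link slacks.

So $\xi$ defines a feasible consistent point, and (8) has decreased by at least $W\delta$. If $u$ has entries $\pm1$, then so does $\xi$, which proves the last claim. □

### 3.3. Rules

From now on we use the same symbol for a label and its value. We work with a set of *machine variables*, one of which is called $g$. For each machine variable $e$, the map $\Delta$ has a component consisting of one edge with both ends labelled $e$. This imposes $e\ge0$, makes the label repeated, and creates no odd face.

A *rule* is a triple $(P,N,D)$ of collections of machine variables other than $g$. The set $P$ has at most two members, called *guards*, and $N$ and $D$ are multisets. The rule is *enabled* if all its guards are positive and all members of $N$ are zero.

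Each rule gives one component of $\Delta$. Take an odd cycle with one vertex for each member of $N$, and three or four further vertices labelled $g$. At one of the $g$-vertices, attach two leaves for each member of $D$. They carry that member as their label and lie on opposite sides of the cycle. For each guard, choose a different one of the remaining $g$-vertices. Attach to it a 4-cycle whose other three vertices are labelled by the guard. The two edges by which this 4-cycle meets the odd cycle lie on opposite sides of it.

**Lemma 6.** *Suppose $g=0$. The zero submap of this component has an odd face if and only if the rule is enabled. In that case, each odd face gives the cut*

$$\sum_{e\in N}e+\sum_{e\in D_0}e+\kappa g\ge1, \tag{10}$$

*where $D_0$ consists of the members of $D$ that are currently zero, and $0\le\kappa\le4+|D|$.*

**Proof.** If a member of $N$ is positive, the odd cycle is broken and the zero submap is bipartite. So assume that the odd cycle is present.

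If a guard is zero, a face that reaches its 4-cycle goes round it and turns back along the edge on which it came. Apart from such detours of length four, every face is then a closed walk in a forest. Hence all faces are even.

If all guards are positive, only the odd cycle and the leaves of $D_0$ remain. There are two faces. Both are odd, and both give (10). □

### 3.4. Small reduced costs from small weights

We shall need variables whose costs decrease geometrically. Ranks cannot provide such costs directly, so we let the heuristic create them as reduced costs.

The machine variables are $g$, the *bits* $z_1,\dots,z_k$, and $y_1,\dots,y_{2k}$. The objective is

$$\sum_i z_i+3\sum_j y_j+13k\,g, \tag{11}$$

with total weight $W_0=20k$. For $j=1,\dots,2k$, we include a rule with $D=\emptyset$ and $N=\{y_j,y_j,y_{j+1},z_{j/2}\}$. Variables that do not exist, such as $z_{j/2}$ for odd $j$, are omitted. The rule has the guard $y_{j-1}$ if $j>1$, and no guard if $j=1$. Its cut is

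$$Q_j:\quad 2y_j+y_{j+1}+z_{j/2}+\kappa_jg\ge1,\qquad \kappa_j\le4.$$

All other rules will be *clause rules*. In a clause rule, $N$ and $D$ are disjoint sets of bits, with each member listed three times. Its guards include a bit or $y_{2k}$. Its cut has the form

$$3\sum_{i\in K}z_i+\kappa g\ge1,\qquad\kappa\le3k+4, \tag{12}$$

and we call the set $K$ a *clause*.

A family of nonempty clauses determines a *state* $S\subseteq\{1,\dots,k\}$. For $i=1,\dots,k$ in turn, put $i$ in $S$ exactly when some clause has largest element $i$ and contains no earlier member of $S$. Thus the indicator vector of $S$ is lexicographically smallest among the sets that meet every clause. The bits in $S$ are *on*, and the others are *off*.

**Lemma 7.** *(a) If the cuts added are $Q_1,\dots,Q_J$, where $0\le J\le 2k$, the LP has a unique optimum. Its positive variables are exactly $y_1,\dots,y_J$.*

*(b) If the cuts added are $Q_1,\dots,Q_{2k}$ and cuts (12) for a family of nonempty clauses, the LP has a unique optimum. It has $g=0$, all $y_j>0$, $z_i=1/3$ for $i\in S$, and $z_i=0$ for $i\notin S$.*

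**Proof.** Take $S=\emptyset$ in (a), and $J=2k$ in (b). Put $\lambda_j=1-(-1/2)^j$. Then $\lambda_0=0$, and for $j,i\ge1$,

$$0<\lambda_j\le 3/2,\qquad 2\lambda_j+\lambda_{j-1}=3,\qquad 1-\lambda_{2i}=4^{-i}.$$

For each $i\in S$, choose a clause $K_i$ with largest element $i$ and $K_i\cap S=\{i\}$. Subtract from (11) the slack of $Q_j$ times $\lambda_j$, for each $j\le J$. Subtract also the slack of the cut of $K_i$ times $4^{-i}/3$, for each $i\in S$. What remains is a constant plus a linear form with the following coefficients.

- The coefficient of $y_j$ is zero for $j\le J$, and positive for $j>J$.
- The coefficient of $z_i$ is zero for $i\in S$. For $i\notin S$, it is at least $4^{-i}-\sum_{l>i}4^{-l}>0$.
- The coefficient of $g$ is at least $13k-12k-(3k+4)/9>0$.

So the constant is a lower bound on the objective. It is attained exactly when the variables with positive coefficients vanish and the chosen cuts are tight.

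These conditions determine a single point. They give $z_i=1/3$ on $S$, and $y_j=(1-y_{j+1}-z_{j/2})/2$ for $j\le J$. By backward induction, $1/12\le y_j\le1/2$ for these $j$. Since $S$ meets every clause, the point is feasible. □

By Lemmas 6 and 7(a), the first $2k$ rounds add $Q_1,\dots,Q_{2k}$ in this order, and no clause rule is enabled during them. From then on, as long as all clauses are nonempty, only clause rules can be enabled and the solution is given by the state.

**Proof of Theorem 3.** For the lower bound, use one clause rule, with guard $y_{2k}$, with $N=\emptyset$, and with all bits in $D$. It adds the complement of the current state as a clause, in the manner of Dantzig's cut [7].

Let $S_t$ be the set whose indicator vector is the $k$-digit binary expansion of $t$. Suppose the complements of $S_0,\dots,S_{t-1}$ have been added. The set $S_t$ meets all of them, while each earlier set misses its own complement. So the state is $S_t$, and the process passes through all $2^k$ states.

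The map $\Gamma$ is simple and has minimum degree at least two, so it is proper. It has $O(k)$ edges, and its vertex weights are $O(k)$ because each vertex lies in at most two links. Hence $I(\Gamma)$ has $O(k)$ persons. By Lemma 5, every run has at least $2^k$ rounds. Extra pairs of dummies give instances for all large $n$.

For the upper bound, note that by (4) and Lemma 2, a cut added at $x$ is violated by every point with the same $\mu$. So no permutation occurs in two rounds.

Now form a marriage instance with one man and one woman for each person. They keep that person's list and rank their own copy last. Marry man $i$ to woman $\mu(i)$. A blocking pair would satisfy $j>_i\mu(i)$ and $i>_j\mu^{-1}(j)$. Then $L_i(j)-x_{ij}\ge1/2$ and $L_j(i)>1/2$, contradicting (2). So this marriage is stable. Karlin, Oveis Gharan and Weber [15] proved that an instance with $\nu$ men and $\nu$ women has at most $C^{\nu}$ stable marriages, for an absolute constant $C$. The bound follows. □

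## 4. Predicting the output

**Theorem 8.** *Fix $\varepsilon>0$ and a language in EXPTIME. Each word can be transformed in polynomial time into a solvable roommates instance with the following properties under the egalitarian cost.*

*(a) If the word is in the language, every run returns an optimal stable matching.*

*(b) Otherwise, every run returns a stable matching whose cost is at least $2-\varepsilon$ times the optimum.*

We reduce from the following problem. We are given Boolean circuits for two functions $f_1,f_2$ from $\{0,\dots,2^h-1\}$ to itself. A set $Y$ is defined recursively by

$$t\in Y\iff\text{neither }f_1(t)\text{ nor }f_2(t)\text{ belongs to }Y\cap\{0,\dots,t-1\}.$$

The question is whether $2^h-1\in Y$.

This is the succinct circuit value problem, which is EXPTIME-complete [16, Chapter 20], written with NOR gates in topological order. To obtain this form, number the gates of the computation tableau of an exponential time machine row by row. The inputs of a gate can then be computed from its number in polynomial time. A gate that points to itself supplies the constant one, and two negations move the answer to the last position.

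### 4.1. Gates and registers

We use the construction of Section 3.4, and make each bit either a gate or a register.

A *gate* $i$ has a set $A_i$ of earlier bits as inputs. Bit 1 is a gate with no inputs. The rule of gate $i$ has $N=A_i\cup\{i\}$ and $D=\emptyset$. Its guard is the next gate in the order of the bits, or $y_{2k}$ if $i$ is the last gate.

A *register* $i$ has an *address*, which is a binary string, possibly empty. The address is computed from the earlier registers by gates that precede $i$. Let $R_i$ be a set of such gates, one for each digit of the address and one for its negation. The register also has a *trigger*, which is a later gate. Its rule has $N=\{i\}$ and $D=R_i$. Its guards are bit 1 and the trigger.

The process first adds the gate clauses, from the last gate to the first. Indeed, suppose that exactly the clauses of the gates numbered $i$ and higher have been added, where $i>1$ is a gate. Then $i$ is on and all earlier bits are off. The rules already used are disabled, because the state meets their clauses. Among the others, only the rule of the preceding gate is enabled.

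After this stage, no gate rule is ever enabled again, and bit 1 stays on. Each gate is the largest element of exactly one clause, so it is on if and only if all its inputs are off. Thus gates compute NOR. We may therefore specify addresses and triggers by arbitrary circuits.

Now consider a register $i$. Its rule is enabled when $i$ is off and its trigger is on. Applying the rule adds the clause $\{i\}\cup(R_i\setminus S)$; we call this *raising* $i$. At a later time, all bits of $R_i\setminus S$ are off exactly when the address is the same as it was then. Hence

> *a register is on if and only if it has previously been raised at its current address.*

### 4.2. The program

The registers, in order, are

$$b_1,\dots,b_h,\quad s,\quad v_1,\ v_2,\quad o_0,\ o_1.$$

Let $t$ be the number with binary expansion $b_1\cdots b_h$. The address of $b_i$ is $b_1\cdots b_{i-1}$, and the address of $s$ is $t$. The address of $v_j$ is $f_j(t)$ if $s$ is off, and $t$ if $s$ is on. The addresses of $o_0$ and $o_1$ are empty.

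Exactly one trigger is on at any time. It is selected by the first applicable line below.

1. If $s,v_1,v_2$ are all off, raise $s$.
2. If $s$ is on and some $v_j$ is off, raise the first such $v_j$.
3. If $t<2^h-1$, raise the last $b_i$ that is off.
4. Raise $o_1$ if $s$ is on, and $o_0$ if $s$ is off.

The number of bits is polynomial in the size of the given circuits.

**Claim.** *The process eventually raises $o_1$ if $2^h-1\in Y$, and $o_0$ otherwise. Until then exactly one rule is enabled in each round, and afterwards none is.*

**Proof.** We show by induction that the counter takes the values $0,1,2,\dots$ in order. We also show that, when it first reads $t$, each $v_j$ has been raised exactly at the addresses in $Y\cap\{0,\dots,t-1\}$.

At that moment $s$ is off, since its address is new. So $v_1$ and $v_2$ are both off if and only if $t\in Y$. In that case line 1 raises $s$. The addresses of $v_1$ and $v_2$ then become $t$, and line 2 raises them in turn. If $t\notin Y$, lines 1 and 2 do not apply. In both cases we reach line 3 with $s$ on if and only if $t\in Y$.

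Line 3 turns on some $b_i$ and leaves the earlier digits unchanged. The address of each later digit now begins with the first $i$ digits of $t+1$. It has not occurred before, so that digit is off. The counter therefore reads $t+1$.

At $t=2^h-1$, line 4 raises the stated register. Its trigger stays on, but its rule is disabled because the register is now on. □

### 4.3. Controlling the rounding

We add one more component $\Theta$ to $\Delta$, with three new labels $p,q,r$. Let $T\ge3$ be an odd integer, to be fixed later.

Start with a plane map consisting of two vertices $p,q$ joined by five paths. In cyclic order, these are an edge $e_1$, two paths of length two, an edge $e_0$, and one more path of length two. The three middle vertices are labelled $r$. There are two triangular faces next to $e_1$, two next to $e_0$, and one quadrilateral face. Make three changes.

- Inside the quadrilateral, attach two leaves labelled $e$ for each machine variable $e$, one to $q$ and one to a vertex labelled $r$.
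- For $i=0,1$, attach at $p$ a 4-cycle whose other vertices are labelled $o_i$. Its two edges at $p$ come immediately before and after $e_i$.
- Replace $e_0$ by $T$ parallel edges, listed in the same order at $p$ and at $q$.

A face that used $e_0$ now travels back and forth along all $T$ edges. In particular, the parallel edges create no face of length two. Only $p$ and $q$ have labels that are not repeated, so $\Gamma$ is proper and Lemma 5 applies.

Put

$$\alpha=p+q,\qquad\beta=p+r,\qquad\gamma=q+r.$$

The edges of $\Theta$ impose $\alpha,\beta,\gamma\ge0$ and $p+o_i\ge0$. They also impose $e+q\ge0$ and $e+r\ge0$ for every machine variable $e$. With $\omega=TW_0$, we add to (11) the term

$$\omega(T\alpha+2\beta+3\gamma)=(T+2)\omega\,p+(T+3)\omega\,q+5\omega\,r. \tag{13}$$

Consider the zero submap of $\Theta$ when $p=q=r=0$. The face that contains the leaves is even. If $o_i$ is off, its 4-cycle merges the two odd faces next to $e_i$ into one even face. If $o_i$ is on, these two faces are separate, and both give the cut

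$$\alpha+\beta+\gamma\ge2\quad\text{if }i=1, \tag{14}$$

$$T\alpha+\beta+\gamma\ge2\quad\text{if }i=0. \tag{15}$$

For (15), note that each of the two faces visits $p$ and $q$ exactly $(T+1)/2$ times each, and a vertex labelled $r$ once.

**Proof of Theorem 8.** We use the instance $I(\Gamma)$. Until a cut from $\Theta$ is added, every optimum has $p=q=r=0$. Indeed, this is the only choice that makes (13) vanish, and it is compatible with all nonnegative values of the machine variables. Also, $\Theta$ contributes no odd face while $o_0$ and $o_1$ are off.

By Lemma 5 and the Claim, every run therefore executes the program. It then adds (14) if $2^h-1\in Y$, and (15) otherwise. We examine the next LP. The machine variables contribute a nonnegative amount to its objective. Setting them all to one costs $W_0$ and satisfies every constraint in which they occur.

*Case 1: (14) was added.* The choice $(p,q,r)=(1,-1,1)$ gives a feasible solution of value $4\omega+W_0$. Suppose an optimum has $q\ge0$. Then $\alpha+\gamma\ge\beta$, so $\alpha+\gamma\ge1$ by (14). Its value is at least

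$$\omega\big(2(\alpha+\beta+\gamma)+(\alpha+\gamma)\big)\ge5\omega>4\omega+W_0,$$

a contradiction. Hence $q<0$.

*Case 2: (15) was added.* The choice $(p,q,r)=(1/T,1/T,-1/T)$ gives a feasible solution of value $2\omega+W_0$. Suppose an optimum has $r\ge0$. Then $\beta+\gamma\ge\alpha$, so $\beta+\gamma\ge2/(T+1)$ by (15). Its value is at least

$$\omega\big((T\alpha+\beta+\gamma)+(\beta+\gamma)\big)\ge2\omega+\frac{2\omega}{T+1}>2\omega+W_0,$$

a contradiction. Hence $r<0$.

In either case, the negative label is adjacent to every other label, so all the others are positive. By Lemma 4(b), the run stops and returns the matching given by these signs.

In a consistent stable matching, all machine variables equal $1$, and at most one of $p,q,r$ equals $-1$. Among these three, $q$ has the largest weight. So by Lemma 5, the matching returned in Case 1 is optimal.

It remains to compare the two costs. Let $\nu$ be the number of vertices of $\Delta$, which does not depend on $T$. There are fewer than $\nu$ links, and $W=W_0+5\omega\le6\omega$. So the vertices of $\Gamma$ other than $p,q$ have weight $O(\omega)$ each and $O(\nu\omega)$ in total. The weights of $p$ and $q$ are each spread over at least $T$ darts, so $m=O(\omega)$. Finally, $|E|=T+O(\nu)$ and $T\le\omega$. By (6), the matchings of Cases 1 and 2 cost

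$$T\omega+O(\nu\omega)\qquad\text{and}\qquad 2T\omega+O(\nu\omega),$$

with absolute constants. Their ratio is at least $2-\varepsilon$ for a suitable odd $T=O(\nu/\varepsilon)$. For this $T$, the instance can be constructed in polynomial time. □

An *implementation* of the heuristic is a deterministic version that finds an optimal vertex of each LP in polynomial time, and makes the other choices of each round in time polynomial in $n$.

**Corollary 9.** *For every implementation, deciding whether it returns an optimal egalitarian matching is EXPTIME-complete. No polynomial time algorithm can produce, for every solvable instance, a matching that some egalitarian run returns. No polynomial space algorithm can do so unless PSPACE = EXPTIME.*

**Proof.** By Theorem 3, an implementation runs in exponential time. Its output can be compared with all matchings in exponential time. Hardness follows from Theorem 8.

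In the proof of that theorem, the two possible outputs are distinct and can be written down in advance. So the output of any run decides the given language. The remaining claims follow, since P $\ne$ EXPTIME by the time hierarchy theorem. □

## 5. A damped heuristic

In the runs above, bits return to zero again and again. Equivalently, pairs that have left $H(x)$ keep re-entering it. An arbitrarily small change in the iterates prevents this.

Separating a convex combination in place of the LP optimum is a known stabilization device (cf. Ben-Ameur and Neto [4]). Here it gives a bound on the number of rounds that does not depend on the costs. Fix a rational $\eta\in(0,1]$.

*Damped heuristic:*

*Step 1.* Let $\bar x$ be an optimal solution over $(P_{\rm FSM})$.

*Step 2.* Form $G$ and $G'$ from $\bar x$. If $G'$ is bipartite, round $\bar x$ as in Lemma 1 and stop. Otherwise, add a cut given by Lemma 2, and let $x$ be a new optimal solution.

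*Step 3.* Let $\theta$ be the smallest number of the form $\eta l/(4n^2)$, with $l\in\{0,\dots,4n^2-1\}$, such that

$$H\big((1-\theta)x+\theta\bar x\big)\subseteq H(\bar x).$$

Replace $\bar x$ by $(1-\theta)x+\theta\bar x$, and go to Step 2.

If any LP is infeasible, we report that there is no stable matching. Always taking $\theta=0$ would give a run of the original heuristic.

**Theorem 10.** *For nonnegative rational U-shaped costs, the damped heuristic solves at most $4n^2$ linear programs and can be carried out in polynomial time. It either correctly reports that there is no stable matching, or returns one whose cost is at most twice the optimum.*

**Proof.** Let $(i,j)\notin H(\bar x)$. The value of $L_i(j)$ at the new point is an affine function of $\theta$, and it differs from $1/2$ at $\theta=1$. So this pair rules out at most one value of $\theta$. There are fewer than $4n^2$ pairs, so Step 3 is well defined.

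By Lemma 2, all terms of the new cut equal $1/2$ at $\bar x$. Since $x$ satisfies the cut, some term differs from $1/2$ at $x$. As $\theta<1$, that term also differs from $1/2$ at the new point. Hence $H(\bar x)$ shrinks strictly in every execution of Step 3. It starts with fewer than $4n^2$ members, and it is nonempty whenever a cut is added. This bounds the number of linear programs.

Each LP has polynomial size, and so do its vertices. The point $\bar x$ arises from at most $4n^2$ such vertices by the updates of Step 3, so it also has polynomial size.

All cuts are valid, so a report of infeasibility is correct. If a stable matching exists, every LP optimum costs at most as much as the best one. The same holds for $\bar x$, which is a convex combination of LP optima and lies in $(P_{\rm FSM})$. Lemma 1 completes the proof. □

The argument also covers the balanced model of [18, Section 5], whose objective is a nonnegative combination of the total rank and the largest rank. Its relaxation is convex in $x$, and Lemma 1 bounds each person's rank separately. So $4n^2$ rounds again give a 2-approximation.

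## 6. Conclusions

On a suitable class of preference lists, the heuristic of Teo and Sethuraman cuts along the odd faces of a map. This allows its pool of cuts to act as an addressable memory, even when the costs are ranks. As a result, its worst case number of rounds is $2^{\Theta(n)}$, and it is EXPTIME-hard to predict whether its output is optimal or almost twice as costly. A slight damping makes the method polynomial, with the same cuts and the same guarantee.

Our lower bounds use the published order of the tests, in which odd directed cycles of $G$ take priority over other odd cycles of $G'$. We do not know whether some other rule for choosing one cut per round makes the undamped method polynomial.
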